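# MARGIN VARIANCE DETERMINES LABEL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Margin distribution theory holds that a classifier can be learned from little labelled data when its margins are concentrated around their mean. For randomly labelled examples this is false in the worst case. We prove that it is true, with a sharp rate, when the learner chooses which examples to label. Suppose a linear classifier on $d$ features has margin mean $r$ and margin standard deviation $\theta$. After $\tilde O(d)$ initial labels, each chosen label is worth about $r^2/\theta^2$ random ones. This holds for every distribution and under arbitrary label noise, with no bound on any norm and no minimum margin. For separable data, an efficient algorithm reaches error $O\big(\frac{\theta^2}{r^2}\cdot\frac dn\big)$ from $n$ labels, up to an exponentially small term. We prove matching lower bounds, which determine the minimax label complexity in high dimension at every noise level, up to subpolynomial factors. A guarantee on the minimum margin alone gives no such saving.

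## 1 INTRODUCTION

Margins have been used to explain generalization for support vector machines (Cortes & Vapnik, 1995), boosting (Schapire et al., 1998) and deep networks (Bartlett et al., 2017). For halfspaces, the best bound that uses a single margin threshold is now known up to constants (Larsen & Schalburg, 2025).

Another line of work asks for more than one threshold. Reyzin & Schapire (2006) argue that the whole margin distribution matters. Gao & Zhou (2013) single out its mean and variance, and Zhang & Zhou (2016) optimize these two statistics directly. The Optimal margin Distribution Network (ODN) of Lyu et al. (2018) trains the margins into a band $(r-\theta,r+\theta)$. That paper proposes that the ratio $\theta/r$ can take over the role of weight norms, and it reports its largest gains when labels are scarce.

The existing bounds do not establish such a gain. The complexity factor in the ODN bound is $(\frac{r+\theta}{r-\theta})^2$, which tends to one as the variance vanishes. For a random labelled sample, no worst-case bound can have a factor that tends to zero. The classical $\Omega(d/\varepsilon)$ lower bound (Ehrenfeucht et al., 1989) can be placed on $d$ orthonormal vectors, where every labelling is realized with all margins equal.

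We show that the missing factor appears once the learner has unlabelled data and selects what to label. Let $\nu$ be the error of a linear classifier. Let $v$ be its truncated margin variance, which is at most $\theta^2/r^2$ plus the mass outside the band. To come within $\varepsilon$ of this classifier, the following numbers of labels suffice, up to logarithms.

| Setting | Labels |
|---|---|
| Random labels (optimal for every $v\ge\nu$) | $d(\nu+\varepsilon)/\varepsilon^2$ |
| Chosen labels, no margin information (Hanneke, 2025) | $d\nu^2/\varepsilon^2+d/\varepsilon$ |
| Chosen labels, this paper | $d+v\cdot d(\nu+\varepsilon)/\varepsilon^2$ |

We also prove that, for $d\ge 1/v$, the smaller of the last two rows is optimal up to subpolynomial factors.

Choosing labels is known to give no worst-case saving for separable halfspaces (Dasgupta, 2005; Hanneke & Yang, 2015). Positive results typically assume a uniform or log-concave marginal (Balcan et al., 2007; Balcan & Long, 2013), or a linear model for $\mathbb E[y\mid x]$ (Cesa-Bianchi et al., 2009). Active least squares (Chen & Price, 2019) reaches error $O(\theta^2/r^2)$ with $O(d)$ labels. Our subject is the cost of going below that error, where the margins may be arbitrarily close to zero.

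The results concern binary classifiers that are linear in fixed features, such as the output layer of a pretrained network of any depth. Section 4.2 shows that they fail when ReLU hidden units must also be learned. The algorithm for noisy data is not computationally efficient.

## 2 TRUNCATED MARGIN VARIANCE

Let $\mathcal D$ be any distribution on $\mathbb R^d\times\{\pm1\}$, with marginal $P$. A vector $w$ has margin $y\langle w,x\rangle$ and error $L_0(w)=\Pr[y\langle w,x\rangle\le0]$. Let $h_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$, and let $\mathcal H$ be the class of these halfspaces. For a classifier $f$ and a region $X$, write $L_X(f)=\Pr[x\in X,\ f(x)\ne y]$ and $L_0(f)=L_{\mathbb R^d}(f)$.

**Definition 1.** *(Truncated margin variance).*
$$V(w)=\mathbb E\min\{(y\langle w,x\rangle-1)^2,\ 1\}.$$

Always $L_0(w)\le V(w)$. Rescaling $w$ does not change $L_0$, so we may choose the scale freely. If the margins have mean $r>0$ and standard deviation $\theta$, then $V(w/r)\le\theta^2/r^2$. For any $r>\theta>0$, let $L_{r,\theta}(w)$ be the ODN band loss, the probability that the margin lies outside $(r-\theta,r+\theta)$. Then
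$$V(w/r)\le L_{r,\theta}(w)+\theta^2/r^2.\tag{1}$$

The learner knows $P$, which models a plentiful supply of unlabelled data. A finite pool is the case where $P$ is uniform on the pool. In one *query* the learner picks a point of the support and receives an independent label from $\mathcal D(\cdot\mid x)$. It may output any classifier.

**Definition 2.** *(Label complexity). For $0\le\nu\le v\le1$ and $0<\varepsilon<1$, let $N(d,v,\nu,\varepsilon)$ be the least $n$ for which some learner making at most $n$ queries has the following property. For every $\mathcal D$ and every $w$ with $V(w)\le v$ and $L_0(w)\le\nu$, its output $\hat h$ satisfies $L_0(\hat h)\le L_0(w)+\varepsilon$ with probability at least $9/10$.*

The letters $c,C$ denote positive absolute constants, unless a dependence is stated. The notation $\tilde O$ hides a fixed power of $\ln(2d/\varepsilon)$, and of $\ln(2/\delta)$ when a confidence parameter $\delta$ is present.

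## 3 ANALYSIS

The analysis splits a low-variance classifier into two parts. The coarse part covers most of the mass and has about $vd$ degrees of freedom. The fine part has $d$ degrees of freedom but covers mass only $O(v)$.

**Definition 3.** *(Abstaining classifiers). An abstaining classifier on $X$ is a map $g:X\to\{-1,0,1\}$. Write $U_g=\{g=0\}$. The classifier $g\oplus h$ equals $h$ on $U_g$ and $g$ elsewhere. For a class $\mathcal G$ of such maps, $\dim\mathcal G$ is the largest VC dimension of the three families $\{\{g=b\}:g\in\mathcal G\}$, $b\in\{-1,0,1\}$.*

The first lemma constructs the coarse part. Small variance means that the labels of a few examples reveal almost all of their real-valued scores.

**Lemma 1.** *Let $V(w)\le v$, $0<\varepsilon\le v$ and $0<\delta<1/2$. Let $Y$ be a region of mass $p>0$. With $4d$ queries, and without knowing $w$, one can construct $X\subseteq Y$ and a class $\mathcal G$ of abstaining classifiers on $X$ such that:*

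1. *$\mathbb E\,P(Y\setminus X)\le p/2$;*
2. *$p\cdot\dim\mathcal G=\tilde O(vd/\delta)$, and $P(U_g)\le5v$ for all $g\in\mathcal G$;*
3. *with probability at least $1-2\delta$, some $g\in\mathcal G$ satisfies $g\oplus h_w=h_w$ on $X$ outside a set of mass at most $\varepsilon$.*

We do not know which $g$ is the right one, and the sets $U_g$ together may cover all of $X$. So we cannot afford to learn the fine part on each of them. The second lemma ranks these sets by how many mistakes they contain and samples them at decreasing rates.

**Lemma 2.** *Let $P(X)\le p$. Let $\mathcal G$ be a class of abstaining classifiers on $X$ with $\dim\mathcal G=k$ and $P(U_g)\le a$ for all $g\in\mathcal G$. Suppose $f^*=g^*\oplus h^*$ satisfies $L_X(f^*)\le\nu$ for some $g^*\in\mathcal G$ and $h^*\in\mathcal H$. Then*
$$\tilde O\Big((pk+ad)\,\frac{\nu+\varepsilon}{\varepsilon^2}\Big)$$
*queries suffice to find $f$ with $L_X(f)\le L_X(f^*)+\varepsilon$, with probability at least $1-\delta$.*

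Lemma 1 makes both $pk$ and $ad$ of order $vd$. This gives the main result.

**Theorem 1.** *(Label complexity bound). For all $d$, $0\le\nu\le v\le1$ and $0<\varepsilon<1$,*
$$N(d,v,\nu,\varepsilon)=\tilde O\Big(d+v\cdot\frac{d(\nu+\varepsilon)}{\varepsilon^2}\Big).$$

The learner does not need to know $v$ or $\nu$.

**Corollary 1.** *(Margin distribution bound). Let $\Lambda=C\ln^C(2n/\delta)$ and $n\ge\Lambda d$. There is a learner making at most $n$ queries such that, for every $\mathcal D$ and every $w$, with probability at least $1-\delta$,*
$$L_0(\hat h)\le L_0(w)+C\sqrt{L_0(w)\,\frac{\Lambda\bar Vd}{n}}+C\,\frac{\Lambda\bar Vd}{n},\qquad \bar V=\max\{V(w),1/n\}.$$

**Remark.** *This is the first-order VC bound for $n/\bar V$ random examples. By (1), we may replace $V(w)$ by $L_{r,\theta}(w)+\theta^2/r^2$. No norm appears, and the leading term is the true error of $w$ with coefficient one.*

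For separable data and the ordinary variance, a simple algorithm removes the logarithms. Assume $P$ has finite second moments. Restrict to the span of the data and change coordinates so that $\mathbb E\,xx^\top=I$. Let $Q$ have density $\|x\|^2/d$ with respect to $P$. Start from $z=0$ and spend $T$ queries on each of three stages.

1. Draw $x\sim Q$, query $y$, and set $z\leftarrow z+(y-\langle z,x\rangle)x/\|x\|^2$.
2. Draw $x\sim Q$ and query $y$. If $y\langle z,x\rangle\le-1/2$, set $z\leftarrow z-\langle z,x\rangle x/\|x\|^2$. Let $\bar z$ be the value of $z$ before a uniformly random step of this stage.
3. Train a hard-margin SVM through the origin on $T$ examples from $P$ conditioned on $U=\{|\langle\bar z,x\rangle|<1/2\}$. Predict with it on $U$ and with $\bar z$ elsewhere. Skip the training if $P(U)=0$.

On a finite pool this takes polynomial time.

**Theorem 2.** *Suppose some $w$ has $L_0(w)=0$, margin mean $r$ and margin standard deviation $\theta$. Then the algorithm above satisfies*
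$$\mathbb E\,L_0(\hat h)\le\frac dT\Big(\frac{20\,\theta^2}{r^2+\theta^2}+12e^{-T/d}\Big).$$

The proofs for this section are given in Appendix A.

## 4 LOWER BOUNDS

### 4.1 THE MINIMAX RATE

**Theorem 3.** *Let $d\ge8$, $\varepsilon\le1/64$ and $0\le\nu\le v\le1$.*

*(a) $N(d,v,\nu,\varepsilon)\ge c(d+vd/\varepsilon)$. This holds already for separable data with $\mathbb E(y\langle w,x\rangle-1)^2\le v$.*

*(b) Let $0<\lambda<1$ and $\lambda^2d\ge C\ln(1/\varepsilon)$. Even if all margins of some $w$ lie in $(1-\lambda,1+\lambda)$, error $\varepsilon$ requires $c\lambda^2d/(\varepsilon\ln(1/\varepsilon))$ queries.*

*(c) For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, if $d\ge1/v$,*
$$N(d,v,\nu,\varepsilon)\ge c_\eta\,\varepsilon^\eta\min\Big\{\frac{vd\nu}{\varepsilon^2},\ \frac d\varepsilon\Big\}.$$

The proof is given in Appendix B. By part (a) and Markov's inequality, Theorem 2 is optimal up to a constant factor whenever $v\ge\varepsilon\ln(1/\varepsilon)$. Part (b) shows that the factor $\theta^2/r^2$ is needed even at zero band loss. Part (c) shows that the product of variance and noise in Theorem 1 is unavoidable. Its proof hides the fine part of $w$ among noisy regions that the learner cannot tell apart from it.

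Two published results complete the picture.

- For a class of VC dimension $d$ with best error at most $\nu$, $O(d\nu^2/\varepsilon^2)+\tilde O(d/\varepsilon)$ queries suffice for excess error $\varepsilon$ (Hanneke, 2025).
- For $2\varepsilon\le\nu\le1/4$, $\Omega(d\nu^2/\varepsilon^2)$ queries are necessary, already on $d$ shattered points (Beygelzimer et al., 2009).

Take those $d$ points to be the standard basis. Every $w\in\{\pm1\}^d$ then has $V(w)=L_0(w)$, so the second result applies for every $v\ge\nu$. Combining both results with Theorems 1 and 3 gives the rate.

**Corollary 2.** *Let $d\ge\max\{8,1/v\}$ and $\varepsilon\le1/64$. Up to logarithmic factors and a factor $O_\eta(\varepsilon^{-\eta})$ for any $\eta>0$,*
$$N(d,v,\nu,\varepsilon)\ \asymp\ d+\min\Big\{v\cdot\frac{d(\nu+\varepsilon)}{\varepsilon^2},\ \ \frac{d\nu^2}{\varepsilon^2}+\frac d\varepsilon\Big\}.$$

### 4.2 MINIMUM MARGINS AND HIDDEN LAYERS

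The saving does not come from the minimum margin. Take $\lambda=1/2$ in the construction for part (b). The normalized minimum margin $\gamma$ is then of order $k^{-1/2}$, where $k\asymp d/\ln(1/\varepsilon)$, and $\Omega(k/\varepsilon)$ queries are needed. This is $\Omega(1/(\gamma^2\varepsilon))$, the same as the sample complexity with random labels.

The saving also does not extend to learned ReLU features. The function $\phi(s+1)-2\phi(s)+\phi(s-1)$, with $\phi$ the ReLU, equals $\mathbf 1[s=0]$ on the integers. So $3k+1$ hidden units on inputs $(j,1)$ can output $-1$ at any $k$ integers $j$ and $+1$ at all others. Every output margin equals one, yet Lemma 3 in Appendix B shows that $\Omega(k/\varepsilon)$ queries are needed.

## 5 CONCLUSIONS

For linear classifiers, the squared ratio of margin standard deviation to margin mean has an operational meaning. It is the fraction of the usual number of labels that a learner needs when it may choose them, whatever the distribution and the norms. It remains open to remove the subpolynomial gap under noise, and to find an efficient algorithm that tolerates arbitrarily large margins outside the band.

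## A PROOFS OF THE UPPER BOUNDS

We use the following theorem of Li et al. (2001). Take a family of events of VC dimension at most $k\ge1$, and let $\alpha,\eta\in(0,1]$. With probability $1-\delta$, an i.i.d. sample of size $C(k\ln(2/\alpha)+\ln(1/\delta))/(\eta^2\alpha)$ estimates every probability $e$ in the family to within $\eta(e+\alpha)$.

Suppose the events all lie in $A\times\{\pm1\}$, and let $0<\xi\le\tau/2$. Then $\tilde O(P(A)k\tau/\xi^2)$ fresh queries in $A$ give nonnegative estimates with
$$|\hat e-e|\le\xi(1+e/\tau).\tag{2}$$
If $P(A)\ge\tau$, condition on $A$ and take $\alpha=\tau/P(A)$ and $\eta=\xi/\tau$. If $\xi<P(A)<\tau$, take $\alpha=1$ and $\eta=\xi/(2P(A))$. If $P(A)\le\xi$, estimate everything by zero.

We call these $(\tau,\xi)$-*estimates*. They satisfy
$$e\le\tau\ \Rightarrow\ \hat e\le e+2\xi\le2\tau,\qquad\qquad \hat e\le2\tau\ \Rightarrow\ e\le\hat e+6\xi.\tag{3}$$
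For the second implication, (2) first gives $e\le2\hat e+2\xi\le5\tau$, and we then apply (2) again.

**Proof of Lemma 1.**

Step 1 uses the halving argument for leverage scores of Cohen et al. (2015). Step 2 splits residuals as in robust regression (Clarkson et al., 2019), and then applies a random projection (Arriaga & Vempala, 2006).

*Step 1: the region.* Query $s=4d$ independent examples $(x_j,y_j)$ from $\mathcal D$ conditioned on $Y$. For $x$ in their span, let $c(x)\in\mathbb R^s$ be the shortest vector with $x=\sum_jc_j(x)x_j$. Let $X$ consist of the points $x\in Y$ in this span with $\|c(x)\|\le1$.

Add one more independent point $x$, and form the matrix with these $s+1$ rows. The leverage scores of the rows are the diagonal entries of the projection onto the column space. They are exchangeable and sum to at most $d$. The score of $x$ is $\|c(x)\|^2/(1+\|c(x)\|^2)$ if $x$ lies in the span, and 1 otherwise. It therefore exceeds $1/2$ whenever $x\notin X$. By Markov's inequality this has probability at most $2d/(s+1)<1/2$, which proves item 1.

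*Step 2: approximating the scores.* Put $\mathbf y=(y_1,\dots,y_s)$ and $\rho_j=\langle w,x_j\rangle-y_j$. Then $\mathbb E\sum_j\min\{\rho_j^2,1\}\le sv/p$. With probability at least $1-\delta$, the sum is at most
$$\kappa=\frac{sv}{p\delta}.$$
On this event write $\rho=\rho'+\rho''$, where $\rho'$ keeps the entries of absolute value above 1. Then $\rho'$ has at most $\kappa$ nonzero entries and $\|\rho''\|^2\le\kappa$. For $x\in X$,
$$\langle w,x\rangle=\langle c(x),\mathbf y+\rho'\rangle+\langle c(x),\rho''\rangle.$$

If $\kappa\le1/16$, let $\mathcal F$ contain only the function $\langle c(x),\mathbf y\rangle$. Here $\rho'=0$, so this function is within $1/4$ of $\langle w,x\rangle$ throughout $X$.

Otherwise let $\Pi$ be a $q\times s$ matrix of independent $\mathcal N(0,1/q)$ entries, where $q=\lceil C\kappa\ln(4/(\varepsilon\delta))\rceil$. Set
$$\mathcal F=\{x\mapsto\langle c(x),\mathbf y+b\rangle+\langle\Pi c(x),z\rangle:\ b\text{ has at most }\kappa\text{ nonzero entries},\ z\in\mathbb R^q\}.$$
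The Johnson–Lindenstrauss inequality states that, for fixed vectors $a,a'$ and $\eta\in(0,1]$,
$$\Pr\big[|\langle\Pi a,\Pi a'\rangle-\langle a,a'\rangle|>\eta\|a\|\|a'\|\big]\le4e^{-cq\eta^2}.$$
Apply it to $c(x)$ and $\rho''$ with $\eta=1/(4\sqrt\kappa)$. For each $x\in X$, the failure probability is at most $\varepsilon\delta$. Take $b=\rho'$ and $z=\Pi\rho''$, and apply Markov's inequality to the mass of the failing points.

In both cases, with probability at least $1-2\delta$, some $F^*\in\mathcal F$ is within $1/4$ of $\langle w,x\rangle$ on $X$ outside a set of mass at most $\varepsilon$.

*Step 3: the class.* For $F\in\mathcal F$, let $g_F=\operatorname{sign}F$ where $|F|>1/4$, and $g_F=0$ elsewhere. Let $\mathcal G$ consist of those $g_F$ that abstain on mass at most $5v$.

In the first case $\dim\mathcal G=0$. In the second, $\mathcal F$ is a union of at most $s^\kappa$ affine spaces of dimension at most $\kappa+q$. A union of $M$ families of VC dimension $k$ has VC dimension $O(k+\ln M)$, by Sauer's lemma. Since $\kappa>1/16$, we get $\dim\mathcal G=O(q+\kappa\ln s)=\tilde O(\kappa)$. This proves item 2.

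Outside the exceptional set, $g_{F^*}$ agrees with $h_w$ wherever it predicts. Where it abstains, $|\langle w,x\rangle|\le1/2$, so $(y\langle w,x\rangle-1)^2\ge1/4$. It therefore abstains on mass at most $4v+\varepsilon\le5v$, and so belongs to $\mathcal G$. This proves item 3. ∎

**Proof of Lemma 2.**

Querying where a predictor abstains is an idea of Zhang & Chaudhuri (2014). Sampling an isolated noisy region more densely is an idea of Hanneke (2025). Here we need a whole sequence of regions and rates.

If $k=0$, then $\mathcal G=\{g^*\}$. Take $(\nu+\varepsilon,\varepsilon/8)$-estimates of the errors of all halfspaces on $U_{g^*}$, and use a minimizer there. By (3) the excess error is at most $\varepsilon$. The cost is $\tilde O(ad(\nu+\varepsilon)/\varepsilon^2)$.

Now let $k\ge1$. We may assume that we are given $f_0$ with
$$L_X(f_0)\le b:=\nu+2\varepsilon.$$
Indeed, this is automatic when $\varepsilon\ge1/2$. We can then halve the accuracy parameter repeatedly, using each output as the next $f_0$. The costs form a geometric series. Divide $\delta$ among all the estimation steps, which costs only logarithms, and assume that they all succeed.

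*Step 1: ranking the regions.* Let $K=2^J$ be the smallest power of two with $K\ge10b/\varepsilon$. Put $\tau=b/K$ and $R_0=\emptyset$. For $i=1,\dots,K$, take fresh $(\tau,\tau/2)$-estimates of $L_{U_g\setminus R_{i-1}}(f_0)$ for all $g\in\mathcal G$. Let $g_i$ maximize the estimate, and put $R_i=R_{i-1}\cup U_{g_i}$. The total cost is $\tilde O(Kpk/\tau)=\tilde O(pkb/\varepsilon^2)$.

Let $m_i=\sup_gL_{U_g\setminus R_i}(f_0)$, which is nonincreasing in $i$. By (2),
$$m_{i-1}\le3L_{R_i\setminus R_{i-1}}(f_0)+2\tau.$$
The sets $R_i\setminus R_{i-1}$ are disjoint. Summing over the first $i$ steps gives $im_i\le3b+2i\tau\le5b$. Hence
$$m_i\le5b/i,\qquad m_K\le\varepsilon/2.\tag{4}$$

*Step 2: the fine parts.* Put $A_0=R_1$ and $A_j=R_{2^j}\setminus R_{2^{j-1}}$ for $1\le j\le J$. Then $P(A_j)\le\min\{p,2^ja\}$. By (4), for every $g$,
$$L_{U_g\cap A_j}(f_0)\le\tau_j:=10b/2^j.$$
Let $\xi=\varepsilon/(16(J+2))$. Since $\tau_J>\varepsilon/2$, we have $\xi\le\tau_j/2$ for all $j$.

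For each $j$, take fresh $(\tau_j,\xi)$-estimates of $L_{U_g\cap A_j}(h)$ for all $g\in\mathcal G$ and $h\in\mathcal H\cup\{f_0\}$. These events have VC dimension $O(k+d)$. The growth of $P(A_j)$ cancels the decay of $\tau_j$, so the cost for each $j$ is
$$\tilde O\big(\min\{p,2^ja\}(k+d)\tau_j/\xi^2\big)=\tilde O\big((pk+ad)b/\varepsilon^2\big).$$

Let $h_{g,j}$ minimize the estimate over $h$, and let $\beta_j(g)$ be the minimum. Because $f_0$ is a candidate, (3) gives
$$L_{U_g\cap A_j}(h_{g,j})\le\beta_j(g)+6\xi,\qquad\beta_j(g^*)\le L_{U_{g^*}\cap A_j}(h^*)+2\xi.\tag{5}$$
For the second inequality, apply (3) to the better of $h^*$ and $f_0$.

*Step 3: the coarse part.* Take $(b,\xi)$-estimates $\hat e(g)$ of $e(g)=\Pr[x\in X,\ g(x)=-y]$, at cost $\tilde O(pkb/\varepsilon^2)$. Let $\hat g$ minimize $S(g)=\hat e(g)+\sum_j\beta_j(g)$. By (3) and (5),
$$S(\hat g)\le S(g^*)\le L_X(f^*)+2\xi(J+2)\le b.$$
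In particular $\hat e(\hat g)\le b$, so $e(\hat g)\le\hat e(\hat g)+6\xi$.

Output $\hat g$ where it predicts, $h_{\hat g,j}$ on $U_{\hat g}\cap A_j$, and $f_0$ on $U_{\hat g}\setminus R_K$. The error on $X$ is at most
$$S(\hat g)+6\xi(J+2)+m_K\le L_X(f^*)+8\xi(J+2)+\varepsilon/2=L_X(f^*)+\varepsilon.\qquad∎$$

**Proof of Theorem 1.**

If $v<\varepsilon$, replace $v$ by $\varepsilon$. Then $\nu<\varepsilon$, so this adds at most $2d$ to the claimed bound. Put
$$I=\lceil\log_2(100/\varepsilon)\rceil,\qquad\varepsilon'=\frac{\varepsilon}{4I},\qquad\delta=\frac1{50I},\qquad Y_1=\mathbb R^d.$$

For $i=1,\dots,I$, stop if $P(Y_i)=0$. Otherwise apply Lemma 1 to $Y_i$ with parameters $\varepsilon',\delta$, and obtain $X_i$ and $\mathcal G_i$. Apply Lemma 2 on $X_i$ with $p=P(Y_i)$, $a=5v$, error bound $\nu+\varepsilon'$ and accuracy $\varepsilon'$. If $\mathcal G_i$ is empty, predict arbitrarily on $X_i$. Set $Y_{i+1}=Y_i\setminus X_i$. Each round costs $4d+\tilde O(vd(\nu+\varepsilon)/\varepsilon^2)$ queries.

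With probability at least $1-3I\delta=0.94$, the classifier found on every $X_i$ has error at most $L_{X_i}(h_w)+2\varepsilon'$ there. The final leftover region has expected mass at most $2^{-I}\le\varepsilon/100$. Its mass is therefore at most $\varepsilon/2$ with probability at least $0.98$. Predict arbitrarily on it. On both events the total error is at most $L_0(w)+2I\varepsilon'+\varepsilon/2=L_0(w)+\varepsilon$. ∎

**Proof of Corollary 1.**

For each pair of powers of two with $1/n\le v\le1$ and $1/n^2\le\nu\le v$, put
$$\varepsilon=\sqrt{\Lambda\nu vd/n}+\Lambda vd/n.$$
Run Theorem 1 independently $\lceil\ln(2/\delta)\rceil$ times with these parameters. If $\varepsilon\ge1$, use any classifier. This produces $M$ candidates, where $M$ is polylogarithmic in $n/\delta$. Each run costs $d+2n/\Lambda\le3n/\Lambda$ queries times a fixed power of $\ln(2n)$. For large $C$, the total is at most $n/2$.

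Consider the smallest $v\ge\bar V$ and the smallest $\nu\ge\max\{L_0(w),1/n^2\}$ on the grid. With probability at least $1-\delta/2$, some candidate has error at most $L_0(w)+\varepsilon$ for this pair. This $\varepsilon$ is within a constant factor of the claimed excess.

It remains to select a candidate. For candidates $h_i,h_j$ that disagree on mass $p_{ij}>0$, query $\lfloor n/M^2\rfloor$ random points of their disagreement region. Put $\eta=\frac18\sqrt{\Lambda/n}\le1/8$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every difference $L_0(h_i)-L_0(h_j)$ is estimated to within $\eta p_{ij}$.

Output an $h_i$ whose estimated difference is at most $\eta p_{ij}$ for every $j$. The best candidate qualifies. If its error is $L^*$, then $L_0(h_i)-L^*\le2\eta(L_0(h_i)+L^*)$, so $L_0(h_i)\le(1+8\eta)L^*$. Finally, $L_0(w)\le\bar V$ gives $8\eta L^*\le\sqrt{\Lambda L_0(w)\bar V/n}+\varepsilon$. ∎

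**Proof of Theorem 2.**

Multiply $w$ by $r/(r^2+\theta^2)$, and put $v=\theta^2/(r^2+\theta^2)$. Then $\mathbb E(y-\langle w,x\rangle)^2=v$ and $\|w\|^2=\mathbb E\langle w,x\rangle^2\le1$.

Stage 1 is the randomized Kaczmarz method (Strohmer & Vershynin, 2009; Needell, 2010). One step changes $\|z-w\|^2$ by
$$\frac{(y-\langle w,x\rangle)^2-\langle z-w,x\rangle^2}{\|x\|^2}.$$
Its expectation under $Q$ is $(v-\|z-w\|^2)/d$. After $T$ steps, therefore, $\mathbb E\|z-w\|^2\le\Delta:=v+e^{-T/d}$.

In Stage 2 an update occurs only when $\langle z,x\rangle$ and $\langle w,x\rangle$ have opposite signs. It changes $\|z-w\|^2$ by
$$\frac{-\langle z,x\rangle^2+2\langle z,x\rangle\langle w,x\rangle}{\|x\|^2}\le-\frac1{4\|x\|^2}.$$
The expected decrease in one step is thus at least $\Pr_{\mathcal D}[y\langle z,x\rangle\le-1/2]/(4d)$. Summing over the $T$ steps, the expected error of $\bar z$ outside $U$ is at most $4d\Delta/T$. The distance never increases, so $\mathbb E\|\bar z-w\|^2\le\Delta$.

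On $U$ we have $|y-\langle\bar z,x\rangle|\ge1/2$. Hence $P(U)\le8v+8\|\bar z-w\|^2$. The hard-margin solution through the origin is determined by at most $d$ of its training examples, by Carathéodory's theorem for cones. The leave-one-out argument then bounds its expected error, conditional on $U$, by $d/(T+1)$. Altogether,
$$\mathbb E\,L_0(\hat h)\le\frac dT(4\Delta+8v+8\Delta)=\frac dT\big(20v+12e^{-T/d}\big).\qquad∎$$

## B PROOF OF THEOREM 3

All instances below have finite support and deterministic labels. We draw the instance at random and fix the learner's coins. The next lemma is the search argument of Dasgupta (2005), applied to several groups at once.

**Lemma 3.** *Take $k$ disjoint groups of $M\ge8$ points, each point of mass $\beta$. Independently in each group, label one uniformly random point $-1$ and the others $+1$. Keep all other labels fixed. A learner making at most $kM/32$ queries has error at least $k\beta/4$ with probability at least $1/3$.*

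*Proof.* Call a group solved if the output makes no mistake on it. At most $k/4$ groups receive more than $M/8$ queries.

Fix one group and the labels of all the others. Consider the run in which every query to this group is answered $+1$. Suppose the group is solved with at most $M/8$ queries. Then its negative point is among the first $M/8$ points of the group queried in that run, or is the group's only point that the run outputs as negative. This has probability at most $1/8+1/M\le1/4$.

So at most $k/2$ groups are solved in expectation. By Markov's inequality, at least $k/4$ remain unsolved with probability at least $1/3$. ∎

**Proof of (a).**

First take $k=\lfloor d/8\rfloor$ groups of 8 orthonormal vectors, with uniform mass. Every labelling is realized with all margins equal to one. Since $k\beta/4=1/32>\varepsilon$, Lemma 3 gives $N\ge cd$. This suffices if $v<64\varepsilon$.

Otherwise take $k=\lfloor(d-1)/3\rfloor$, $M=\lfloor v/(8\varepsilon)\rfloor$ and $\beta=8\varepsilon/k$. Give each group three coordinates of its own, and put its $j$th point at $(1,j,j^2)$. The groups have total mass at most $v$. Put the remaining mass on a new basis vector with label $+1$ and weight 1.

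If $j^*$ is the negative point of a group, choose the group's weights to give the score $\zeta((j-j^*)^2-1/2)$. For small $\zeta>0$, all margins in the groups lie in $(0,1]$. Hence $L_0(w)=0$ and $\mathbb E(y\langle w,x\rangle-1)^2\le v$. Lemma 3 gives $N\ge kM/32\ge cvd/\varepsilon$. ∎

**Proof of (b).**

Let $M=\lfloor1/(8\varepsilon)\rfloor$ and $d_0=\lceil C\lambda^{-2}\ln M\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $u_1,\dots,u_M\in\mathbb R^{d_0}$ with $|\langle u_i,u_j\rangle|<\lambda/2$ for $i\ne j$.

Take $k=\lfloor(d-1)/d_0\rfloor\ge1$ groups with uniform mass, each with its own block of $d_0$ coordinates. The $j$th point of a group has $u_j$ in that block, and 1 in one coordinate shared by all groups. Give the shared coordinate weight 1, and give each block the weight $-2u_{j^*}$, where $j^*$ is its negative point. All margins lie in $(1-\lambda,1+\lambda)$, and $k\beta/4=1/(4M)>\varepsilon$. Lemma 3 gives the bound $kM/32$. ∎

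**Proof of (c).**

We build $K$ clusters, each with a small fraction of positive labels. In one cluster a halfspace predicts some of these labels, and in the others they are pure noise. A code on an expanding hypergraph hides which cluster is which. This device comes from lower bounds for constraint satisfaction (Benabbas et al., 2012). Daniely (2016) uses random constraint satisfaction for computational lower bounds on halfspaces.

*Step 1: parameters.* Fix an even integer $u\ge2+18/\eta$ and an integer $t\ge3u/\eta$. Below, $c_1$ is small in terms of $t,u$, and $C_1$ is large in terms of $t,u,c_1$.

Put $K_0=\min\{\nu/\varepsilon,1/v\}$. The target bound is $c_\eta\varepsilon^\eta K_0\,vd/\varepsilon$. If $K_0\le C_1\varepsilon^{-\eta/3}$, it follows from (a). So assume $K_0>C_1\varepsilon^{-\eta/3}$. Then $v/\varepsilon$ and $d$ also exceed this value.

By Bertrand's postulate, choose a prime $q$ with $2^{-t}v/(8\varepsilon)\le q^t\le v/(8\varepsilon)$. Then $q\ge\max\{t,100\}$ and $q^u\le\varepsilon^{-\eta/3}$. Set
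$$\alpha=q^{u-t},\quad \mu=4\varepsilon q^t,\quad K=\Big\lfloor\frac{K_0}{32q^u}\Big\rfloor,\quad D=\lfloor d/4\rfloor,\quad M=\lceil D/\varepsilon^3\rceil,\quad\ell=\lfloor c_1\varepsilon^{\eta/3}D\rfloor.$$
We have $\alpha\le1/100$, $\mu\le v/2$, $1\le K\le d/32$, $K\mu\le1$ and $\ell\ge8$.

*Step 2: the hypergraph.* Choose $M$ tuples $a_i\in[D]^t$ with independent uniform entries. In a list of tuples, call a position a *repeat* if its entry occurs earlier in the list. The probability that some $j\le\ell$ tuples contain more than $uj/2$ repeats is at most
$$\sum_{j=1}^{\ell}\Big[\frac{eM}{j}\,2^t\Big(\frac{tj}{D}\Big)^{u/2}\Big]^j.$$
The bracket is at most $2e\,2^tt^{u/2}\varepsilon^{-3}(\ell/D)^{u/2-1}$. Since $(\eta/3)(u/2-1)\ge3$, this is at most $1/4$ for small $c_1$. The sum is then less than one, so we can fix tuples for which no such list exists.

Any $j\le\ell$ of the tuples now have at most $uj$ positions whose entry is shared with another position in the list. Some tuple in the list therefore has at most $u$ such positions.

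*Step 3: the instance.* Let $\mathcal C\subseteq\mathbb F_q^t$ be a Reed–Solomon code of dimension $u$. It has density $\alpha$, and every nonzero word of its dual has more than $u$ nonzero entries. Independently and uniformly, draw public offsets $b_i\in\mathbb F_q^t$, a secret $s\in\mathbb F_q^D$ and a secret cluster $c^*\in[K]$. Write
$$z_i=(s_{a_{il}}-b_{il})_{l\le t}\in\mathbb F_q^t.$$

Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and put $\omega_s=(s_1^2,\dots,s_D^2,s_1,\dots,s_D,1)\in\mathbb R^{2D+1}$. Expanding the squares gives a vector $\psi_i$, depending only on $a_i$ and $b_i$, such that
$$\langle\omega_s,\psi_i\rangle=\tfrac12-\sum_l(s_{a_{il}}-b_{il})^2.$$
This is positive if $z_i=0$ and negative otherwise. The $\psi_i$ are distinct, because two tuples with the same multiset of entries would contain at least $t>u$ repeats.

Cluster $c$ consists of the points $(e_c,\psi_i)$ for $i\le M$, each of mass $\mu/M$. The remaining mass sits at $(e_0,0)$ with label $-1$. The dimension is $K+2D+2\le d$. The labels are assigned as follows.

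- In cluster $c^*$, point $i$ is positive exactly when $z_i\in\mathcal C$.
- In every other cluster, the labels are fixed independently, each positive with probability $\alpha$.

Give $e_{c^*}$ weight 0 and every other $e_c$ weight $-1$. Give the last block the weight $\zeta\omega_s$, with $\zeta>0$ small. The resulting $w$ predicts $+1$ exactly on the points of cluster $c^*$ with $z_i=0$, all of which are positive.

Let $\pi$ be the total positive mass. Given $s$, the $z_i$ are independent and uniform, and $Mq^{-t}\ge\varepsilon^{-2}$. By Chebyshev's inequality, two things hold with probability at least $0.99$. First, $\pi\le2K\mu\alpha\le\nu/4$. Second, $w$ predicts $+1$ on mass at least $\mu q^{-t}/2=2\varepsilon$. On this event, for small enough $\zeta$,
$$L_0(w)\le\pi-2\varepsilon\le\nu,\qquad V(w)\le\mu+\pi+v/4\le v.\tag{6}$$

*Step 4: local independence.* Fix the offsets and $c^*$. We claim that any $\ell$ labels in cluster $c^*$ are independent, each positive with probability $\alpha$. It is enough to show that their parity checks are linearly independent forms in $s$.

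A nontrivial combination of these checks assigns a nonzero dual word to each tuple of some nonempty list. By Step 2, one of these tuples has at most $u$ shared positions. Its dual word is nonzero at some unshared position. The corresponding coordinate of $s$ cannot cancel, which proves the claim.

Now take disjoint sets $I,Z$ of points in cluster $c^*$, with $|I|\le\ell/4+1$ and $|Z|\le\ell/(100\alpha)$. Put $h=\lceil\ell/2\rceil$, so that $|I|+h\le\ell$. Consider the probability that all of $I$ is positive and all of $Z$ is negative. Apply the Bonferroni inequalities at orders $h-1$ and $h$ to the labels in $Z$. They show that this probability differs from $\alpha^{|I|}(1-\alpha)^{|Z|}$ by at most
$$\alpha^{|I|}\binom{|Z|}{h}\alpha^h\le\alpha^{|I|}(e/50)^{\ell/2}.$$
Since $(1-\alpha)^{|Z|}\ge e^{-\ell/50}$, we obtain
$$\Pr[I\text{ positive},\ Z\text{ negative}]=(1\pm0.01)\,\alpha^{|I|}(1-\alpha)^{|Z|}.\tag{7}$$

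*Step 5: the learner fails.* Suppose the learner makes $n\le K\ell/(1000\alpha)$ queries, which we may take to be distinct. Call a pair consisting of a transcript and $c^*$ *good* if at most $\ell/(100\alpha)$ queries fall in cluster $c^*$, and at most $\ell/4$ of these are positive.

If all labels were independent, the transcript would be independent of $c^*$. Markov's inequality would then make the pair good with probability at least $1-0.1-0.004$. Applying (7) to each good pair shows that, in the actual instance, the pair is good with probability at least $0.88$.

Condition on a good pair. By (7), each unqueried point is positive with probability at most $2\alpha$. Let $F$ be the set of unqueried cluster points on which the learner predicts $+1$. The probability that more than half of $F$ is positive is at most $4\alpha\le0.04$. Otherwise, the learner's error on the unqueried points is at least their positive mass. In that case
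$$L_0(\hat h)\ge\pi-n\mu/M>\pi-\varepsilon,$$
because $n\mu/M\le K\mu\,q^t\varepsilon^3\le\varepsilon^2$.

Together with (6), this shows that with probability more than $0.8$ the instance is admissible and $L_0(\hat h)>L_0(w)+\varepsilon$. Hence
$$N\ge\frac{K\ell}{1000\alpha}\ge c_\eta\,\frac{K_0}{q^u}\cdot\varepsilon^{\eta/3}d\cdot\frac{v}{\varepsilon q^u}\ge c_\eta\,\varepsilon^\eta K_0\,\frac{vd}{\varepsilon}.\qquad∎$$
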